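# What one death curve determines in an age-structured SIRD model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An age-structured Susceptible-Infected-Recovered-Deceased (SIRD) model with constant parameters is studied, together with its extensions to several infected stages. The parameters, the initial state and the number of classes are unknown. One death count is recorded, on an arbitrarily short interval before vaccination. First, it is proved without any genericity assumption that two epidemics give the same curve if and only if their renewal kernels coincide up to relabeling, once inactive classes are discarded and equally exposed classes are merged. Then the SIRD model without initial immunity is considered. If its transmission matrix is irreducible and invertible, and no two classes share both their removal rate and their force of infection, the deaths in a single class determine this matrix, the removal rates and the initial state. This holds up to relabeling and among models with no more classes. If the matrix also has a positive diagonal, the reconstruction from finitely many samples is Lipschitz on compact sets of consistently labeled parameters. Finally, on such sets, an output feedback reproduces any Lipschitz vaccination law that switches off at low prevalence, with an error at most proportional to the measurement error. The constants are not explicit.

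## I. Introduction

An age-dependent vaccination policy requires knowing who infects whom and the current state of each class of age. Early in an epidemic, the only reliable record is often a death count. This raises the question "how much of an age-structured epidemic is determined by one death curve?"

Sonveaux, Prieur, Besançon and Winkin [1] designed an observer-based vaccination law for an SIRD model with $n$ classes. Their observer uses $n$ death counts and the exact parameters, and they list parameter identification as a necessary further step. The predictive controller of [2] uses calibrated parameters and the whole state. Here both the parameters and the state are recovered from one scalar output.

Identifiability of epidemic models is surveyed in [3]. General algorithms such as [4] treat one model of fixed size at a time, at generic parameter values. Many compartmental models are analyzed one by one in [5], and models with continuous age are considered in [6]. What an aggregate curve reveals about a contact network is studied numerically in [7] for SIS epidemics, and failures of identifiability for network-based models are given in [8]. It is known that classes forming an equitable partition can be merged without changing the dynamics [9], [10]. The closest analogue of the converse is the theorem of Albertini and Sontag [11], that the input-output map of a generic recurrent neural network determines its weights up to symmetries. An epidemic, however, provides one trajectory and not an input-output map. No published result known to the author identifies a general contact matrix of arbitrary size from one scalar SIR curve.

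Three main results are obtained.

- Theorem 2 describes all pairs of unvaccinated epidemics with the same death curve. The numbers of classes and stages are arbitrary, and no genericity, rank or connectivity is assumed. Corollary 1 deduces global identifiability of the SIRD model under the explicit conditions (H1) and (H2) below.
- Theorem 3 shows that, if the contact matrix also has a positive diagonal, the reconstruction from sampled data is Lipschitz on compact sets where the labels are fixed.
- Theorem 4 shows that, on such sets, one noisy death count is enough to recover the performance of Lipschitz state feedbacks that stop at low prevalence, such as the saturated law of [1].

The key step is Theorem 1, which says that distinct incidence curves satisfy no linear relation with constant coefficients, even after filtering. Its proof shows that an algebraic identity valid along one epidemic must hold at a whole family of end states, where it can be examined directly. It combines the stability of the end state with the argument on logarithmic differentials introduced by Ax [12]. That argument is applied to the classical first integrals of the SIR model (see, e.g., [14]).

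Section II presents the models. Section III proves the independence theorem. Section IV deals with identifiability and stability, and Section V with output feedback. Examples are given in Section VI. An algebraic lemma is proved in the Appendix.

## II. Model Formulation

Let $S_k,I_k,R_k,D_k$ be the proportions of susceptible, infected, recovered and deceased individuals in class $k$, whose size is $N_k$. The model of [1] reads, for $k=1,\dots,n$,
$$
\begin{aligned}
\dot S_k&=-S_k(BI)_k-u_kS_k, & \dot I_k&=S_k(BI)_k-\gamma_kI_k,\\
\dot R_k&=\gamma_{R_k}I_k+u_kS_k, & \dot D_k&=\gamma_{D_k}I_k .
\end{aligned}\tag{1}
$$
The transmission matrix $B=\lambda M\ge0$ is the product of the transmission probability and the contact matrix. The removal rates are $\gamma_k=\gamma_{R_k}+\gamma_{D_k}>0$, and $\Gamma=\operatorname{diag}(\gamma)$. The input $u_k\geq 0$ is the effective immunization rate, assumed locally bounded.

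The output is $y=\sum_k\rho_kN_k(D_k-D_k(0))$, where the weights $\rho_k\ge0$ may be unknown. This covers total deaths, under-reported deaths and deaths in one class. Thus $\dot y=cI$ for a row vector $c\ge0$.

Latency, hospitalization and delays before death can be included by allowing $m$ infected stages, as in [15]:
$$
\begin{aligned}
\dot S&=-\operatorname{diag}(S)(BI+u),\\
\dot I&=AI+P\operatorname{diag}(S)BI,\\
\dot y&=cI,\qquad y(0)=0 .
\end{aligned}\tag{2}
$$
Here $S\in\mathbb R^n$ and $I\in\mathbb R^m$. The matrices $B,P,c$ are non-negative, and $A$ is Metzler and Hurwitz. Model (1) corresponds to $m=n$, $A=-\Gamma$ and $P=\mathrm{Id}$.

An *epidemic* is a model (2) with $u=0$ and a non-negative initial state. Its solution is non-negative, with $S\le S(0)$. It is therefore defined and analytic on $[0,\infty)$.

The following facts on a Metzler matrix $A$ are used [16]. One has $e^{At}\ge0$ for $t\geq 0$. The matrix $A$ is Hurwitz if and only if $-A^{-1}$ exists and is non-negative, and its principal submatrices are then Hurwitz.

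Throughout, $|\cdot|$ is the maximum norm, $\mathbf 1$ is the vector of ones, exponentials of vectors are taken componentwise, and $*$ is convolution on $[0,t]$. An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

## III. Dynamical Analysis

For an epidemic, set
$$
x(t)=\int_0^tI,\qquad F=BI,\qquad \sigma=e^{-Bx},\qquad \phi_k=F_k\sigma_k=-\dot\sigma_k .
$$
Then $F_k$ is the force of infection on class $k$, and $S_k=S_k(0)\sigma_k$. With $Q=P\operatorname{diag}(S(0))$, integration of (2) gives
$$
I=\dot x=Ax+I(0)+Q(\mathbf 1-\sigma).\tag{3}
$$
The first proposition is the classical fact that an epidemic ends below threshold.

**Proposition 1.** *The pair $(x,\sigma)$ converges to a limit $(x^\infty,\sigma^\infty)$ with $\sigma^\infty>0$, and $I\to0$. If no component of $I$ vanishes identically, then $J=A+Q\operatorname{diag}(\sigma^\infty)B$ is Hurwitz.*

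**Proof.** Multiplying (3) by $-A^{-1}\ge0$ gives $x\le-A^{-1}(I(0)+Q\mathbf 1)$. Hence the non-decreasing function $x$ converges. By (3), $I$ converges too, and its limit must be zero. Thus
$$
x^\infty=-A^{-1}\big(I(0)+Q(\mathbf 1-\sigma^\infty)\big).
$$
Let $z=Bx^\infty$. Since $ae^{-a}<1-e^{-a}$ for $a>0$, there is $\varrho\in(0,1)$ with $z_ke^{-z_k}\le\varrho(1-e^{-z_k})$ for all $k$. The non-negative matrix $\mathcal N=-A^{-1}Q\operatorname{diag}(\sigma^\infty)B$ then satisfies $\mathcal Nx^\infty\le\varrho x^\infty$. As $x^\infty>0$, its spectral radius is less than one. Finally, $J=A(\mathrm{Id}-\mathcal N)$ is Metzler and $-J^{-1}=(\mathrm{Id}-\mathcal N)^{-1}(-A^{-1})\ge0$. $\square$

Assume now that $J$ is Hurwitz. For later use, an auxiliary variable $w\in\mathbb R^l$ is allowed, with $l=0$ permitted. It solves
$$
\dot w=G(\sigma)w+G_0(x,\sigma),\tag{4}
$$
where $G$ and $G_0$ are polynomial and $G(\sigma^\infty)$ is Hurwitz. Then $\chi=(x,\sigma,w)$ converges to a point $\chi^\infty$. It is an integral curve of the polynomial vector field $X$ on $\mathbb C^m\times(\mathbb C^*)^n\times\mathbb C^l$ given by
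$$
\dot x=Ax+I(0)+Q(\mathbf 1-\xi),\qquad
\dot\xi=-\operatorname{diag}(\xi)B\dot x,\qquad
\dot w=G(\xi)w+G_0(x,\xi).\tag{5}
$$
Time is always real. Let $V$ be the Zariski closure of $\chi([0,\infty))$ in this space. With $\xi^\nu=\prod_k\xi_k^{\nu_k}$, define
$$
\Lambda=\{\nu\in\mathbb Z^n:\sigma^\nu\equiv1\},\qquad
\mathbb T=\{\xi\in(\mathbb C^*)^n:\xi^\nu=1\text{ for all }\nu\in\Lambda\}.
$$
The $\xi$-component of every point of $V$ lies in the group $\mathbb T$.

Since $\sigma>0$, the group $\mathbb Z^n/\Lambda$ has no torsion. Hence $\mathbb Z^n$ has a basis $\nu_1,\dots,\nu_n$ such that $\nu_{d+1},\dots,\nu_n$ is a basis of $\Lambda$. The monomials $\eta_i=\xi^{\nu_i}$, $i\le d$, identify $\mathbb T$ with $(\mathbb C^*)^d$.

The next proof uses the following result ([12]; [13, Proposition 4]).

> Let $\mathbb F$ be a field containing $\mathbb C$, let $U_0\in\mathbb F$ and $U_1,\dots,U_p\in\mathbb F^*$, and let $e_1,\dots,e_p\in\mathbb C$ be linearly independent over $\mathbb Q$. If $\mathrm dU_0+\sum_je_j\,\mathrm dU_j/U_j=0$ in the module of differentials $\Omega_{\mathbb F/\mathbb C}$, then all $U_j$ belong to $\mathbb C$.

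**Lemma 1.** *Assume that $J$ is Hurwitz. Let $V_1\subsetneq V$ and $Z\subsetneq\mathbb T$ be algebraic subsets, possibly empty. Then some integral curve of $X$ starts in $V\setminus V_1$, stays in $V$, and converges to a zero $(x,\xi,w)\in V$ of $X$ with $\xi\notin Z$.*

**Proof.** *Step 1: invariance and convergence.* Since $\chi$ is analytic, the ideal of $V$ is prime, so $V$ is irreducible. This ideal is stable under the derivation $X$. Along an integral curve starting in $V$, each element of the ideal is thus an analytic function of $t$ with zero Taylor series. Hence $V$ is invariant.

The functions $h_k=\xi_ke^{(Bx)_k}$ are first integrals of (5). In the coordinates $(x,w,h)$, system (5) is an equation for $(x,w)$ with the parameter $h$. At $\chi^\infty$, where $h=\mathbf 1$, its Jacobian is block triangular with Hurwitz diagonal blocks $J$ and $G(\sigma^\infty)$. By the implicit function theorem and a quadratic Lyapunov function, the equilibrium persists for complex $h$ near $\mathbf 1$ and attracts a fixed neighborhood. So every integral curve starting in some open neighborhood $\mathcal U$ of $\chi^\infty\in V$ converges to a zero of $X$.

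*Step 2: independence of the first integrals on $V$.* For $i\le d$, put
$$
H_i=\eta_i\exp(\nu_i^TBx),\qquad \omega_i=\frac{\mathrm dH_i}{H_i}=\frac{\mathrm d\eta_i}{\eta_i}+\mathrm d(\nu_i^TBx).
$$
It is claimed that the algebraic forms $\omega_i$ on $V$ are linearly independent over the function field $\mathbb F=\mathbb C(V)$.

Restriction to $\chi$ embeds $\mathbb F$ in the meromorphic functions of $t$, with $X$ acting as $\mathrm d/\mathrm dt$. Hence $Xf=0$ implies $f\in\mathbb C$. Moreover, $\omega_i$ is closed and $\omega_i(X)=0$, so its Lie derivative along $X$ vanishes.

Suppose that $\sum_if_i\omega_i=0$ is a nontrivial relation with the fewest nonzero coefficients, one of which equals $1$. The Lie derivative gives the shorter relation $\sum_i(Xf_i)\omega_i=0$. Therefore all $f_i$ are complex numbers.

Write $f_i=\sum_jm_{ij}e_j$, where the $m_{ij}$ are integers and the $e_j$ are linearly independent over $\mathbb Q$. The result quoted above, with $U_0=\sum_if_i\nu_i^TBx$, shows that each $U_j=\prod_i\eta_i^{m_{ij}}$ is constant on $V$. Since $\sigma(0)=\mathbf 1$, this means that $\sum_{i\le d}m_{ij}\nu_i\in\Lambda$. Hence all $m_{ij}$ vanish, a contradiction.

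*Step 3: conclusion.* By Step 2, $H=(H_1,\dots,H_d)$ is a submersion on a nonempty Zariski open set $V^\circ$ of smooth points of $V\setminus V_1$. Such a set is dense in $V$ for the usual topology [18, Theorem 2.33], so it meets $\mathcal U$. If $d=0$, then $Z$ is empty and any point of $V^\circ\cap\mathcal U$ is a suitable starting point.

If $d\ge1$, the set $H(V^\circ\cap\mathcal U)$ is nonempty and open in $\mathbb C^d$. At a zero of $X$ one has $x=-A^{-1}(I(0)+Q(\mathbf 1-\xi))$. So at the zeros lying in $V$, $H=\Phi(\xi)$ for a holomorphic map $\Phi:\mathbb T\to\mathbb C^d$. The set $Z$ has measure zero in $\mathbb T\simeq(\mathbb C^*)^d$, and hence so does $\Phi(Z)$. Choose a starting point in $V^\circ\cap\mathcal U$ at which $H\notin\Phi(Z)$. Since $H$ is conserved, the limit satisfies $\xi\notin Z$. $\square$

**Theorem 1.** *Consider any epidemic, and classes $k_1,\dots,k_p$ whose forces of infection are nonzero and pairwise distinct as functions of time. If $E_0,\dots,E_p$ are exponential polynomials such that*
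$$
E_0+\sum_{i=1}^pE_i*\phi_{k_i}\equiv0,
$$
*then $E_0=\dots=E_p=0$.*

**Proof.** Deleting the components of $I$ that vanish identically leaves an epidemic with the same $F$. By Proposition 1, $J$ may thus be assumed Hurwitz. Take $l=0$.

Write $\partial=\mathrm d/\mathrm dt$ and choose a polynomial $a\neq0$ with $a(\partial)E_i=0$ for all $i$. Differentiation of the convolution gives $a(\partial)(E_i*\phi)=a_i(\partial)\phi$ for every smooth $\phi$. Here the polynomial $a_i$ is the product of $a$ and the Laplace transform of $E_i$. Hence
$$
\sum_{i=1}^p a_i(\partial)\,\partial\sigma_{k_i}=0 .
$$
Suppose that the $a_i$ are not all zero. Write $a_i(\partial)=\partial^{j}\tilde a_i(\partial)$, with a common exponent $j$ such that the numbers $\tilde a_i(0)$ are not all zero. Consider the polynomial
$$
\Psi(x,\xi)=\sum_i\tilde a_i(X)\,\xi_{k_i}.
$$
The function $\Psi(\chi(t))$ is bounded and its derivative of order $j+1$ vanishes. It is therefore a constant $\kappa$, and $\Psi=\kappa$ on $V$.

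At a zero of $X$, all terms of $\Psi$ that contain $X$ vanish. So every zero of $X$ in $V$ has its $\xi$-component in
$$
Z=\Big\{\xi\in\mathbb T:\sum_i\tilde a_i(0)\xi_{k_i}=\kappa\Big\}.
$$
The characters $1,\xi_{k_1},\dots,\xi_{k_p}$ of $\mathbb T$ are distinct, because they differ on the curve $\sigma(t)\in\mathbb T$. Distinct characters of a group are linearly independent, so $Z\ne\mathbb T$. This contradicts Lemma 1. Hence $E_1=\dots=E_p=0$, and then $E_0=0$. $\square$

## IV. Identifiability from one death curve

### A. Epidemics with the same output

Let $b_k$ be the $k$th row of $B$ and $q_j$ the $j$th column of $Q$. Put $b_0=c$ and $q_0=I(0)$. The *kernel* of the epidemic consists of the exponential polynomials
$$
K_{kj}(t)=b_ke^{At}q_j\ge0,\qquad k,j=0,\dots,n .
$$
Row $0$ describes the output and column $0$ the initial infection. With $F_0=\dot y$, variation of constants gives the usual renewal equations (see [17])
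$$
F_k=K_{k0}+\sum_{j=1}^nK_{kj}*\phi_j,\qquad k=0,\dots,n.\tag{6}
$$
Draw an arrow $j\to k$ when $K_{kj}\not\equiv0$. A class $k\ge1$ is *active* if there are paths from $0$ to $k$ and from $k$ to $0$. In words, the infection reaches this class, and this class influences the output.

A partition of the active classes is *balanced* if, whenever $k$ and $k'$ lie in the same block,
$$
K_{k0}=K_{k'0}\quad\text{and}\quad\sum_{j\in\beta}K_{kj}=\sum_{j\in\beta}K_{k'j}\ \text{ for every block }\beta.\tag{7}
$$

**Lemma 2.** *(i) Active classes have $F_k\not\equiv0$. If $k$ is active or $k=0$, the sum in (6) can be restricted to the active classes.*

*(ii) Grouping the active classes that have the same force of infection gives a balanced partition. Every balanced partition refines it.*

**Proof.** (i) All terms in (6) are non-negative, so $F_k\not\equiv0$ if $k$ can be reached from $0$. The other classes satisfy a closed homogeneous Volterra system. As $0\le\phi_j\le F_j$, their forces of infection vanish by Gronwall's lemma. Now let $k$ be active or $0$, and let $j\to k$ with $j$ an inactive class. Then $j$ cannot be reached from $0$, so $\phi_j=0$.

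(ii) If $F_k=F_{k'}$, subtract the two equations (6) and collect the terms with equal $\phi_j$. Theorem 1 gives (7).

Conversely, take a balanced partition and a representative $j_\beta$ of each block. For $k,k'$ in one block,
$$
F_k-F_{k'}=\sum_\beta\sum_{j\in\beta}(K_{kj}-K_{k'j})*(\phi_j-\phi_{j_\beta}).
$$
On a bounded interval, the formula $\phi_j=F_j\exp(-\int_0^tF_j)$ gives
$$
|\phi_j-\phi_{j'}|(t)\le|F_j-F_{j'}|(t)+C\int_0^t|F_j-F_{j'}|.\tag{8}
$$
The largest difference $\delta(t)$ of forces of infection within a block therefore satisfies $\delta(t)\le C'\int_0^t\delta$. Hence $\delta\equiv0$. $\square$

Take the coarsest balanced partition and add the block $\{0\}$. The *reduced kernel* is
$$
\bar K_{\alpha\beta}=\sum_{j\in\beta}K_{kj},\qquad k\in\alpha .
$$
By Lemma 2, the common forces of infection $F_\alpha$ of the blocks, and $F_0$, satisfy
$$
F_\alpha=\bar K_{\alpha0}+\sum_{\beta\ne0}\bar K_{\alpha\beta}*\phi_\beta.\tag{9}
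$$

**Theorem 2.** *Consider two epidemics, with arbitrary and possibly different numbers of classes and stages. Their death rates $\dot y$ and $\dot y'$ agree on a nonempty open time interval if and only if their reduced kernels are equal, up to a relabeling of the blocks that fixes $0$. In that case $y=y'$ on $[0,\infty)$.*

**Proof.** By the estimate (8) and Gronwall's lemma, system (9) has at most one continuous non-negative solution. So equal reduced kernels give equal outputs.

Conversely, let $F_0=F_0'$ on an interval, and hence on $[0,\infty)$ by analyticity. In each epidemic, label every block other than $0$ by its force of infection. This gives two finite sets $\mathcal F$ and $\mathcal F'$ of nonzero functions. A label $\beta$ determines $\phi_\beta$. Extend each reduced kernel by zero columns at the labels that it does not have.

Call $\alpha$ *common* if $\alpha=0$ or $\alpha\in\mathcal F\cap\mathcal F'$. For a common $\alpha$, subtracting the two equations (9) gives
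$$
(\bar K_{\alpha0}-\bar K'_{\alpha0})+\sum_{\beta\in\mathcal F\cup\mathcal F'}(\bar K_{\alpha\beta}-\bar K'_{\alpha\beta})*\phi_\beta=0 .
$$
The two epidemics placed side by side, with block diagonal $A,B,P$, form one epidemic. Theorem 1 applies to it. Therefore the rows of index $\alpha$ of $\bar K$ and $\bar K'$ are equal. In particular, if $\bar K_{\alpha\beta}\not\equiv0$ or $\bar K'_{\alpha\beta}\not\equiv0$, then $\beta$ is common.

Every active class has a path to $0$ through active classes. Since the kernels are non-negative, an arrow $j\to k$ with $j\in\beta$ and $k\in\alpha$ gives $\bar K_{\alpha\beta}\not\equiv0$. Following these paths backwards from $0$ shows that all blocks of both epidemics are common. Hence $\mathcal F=\mathcal F'$ and $\bar K=\bar K'$. $\square$

**Remark 1.** The criterion can be checked without solving a differential equation. Start with all active classes in one block, and split blocks according to (7) until nothing changes. Every balanced partition refines each of the successive partitions, so the last one is the coarsest balanced partition. By the Cayley–Hamilton theorem, each comparison of kernels involves finitely many numbers $b_kA^iq_j$.

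### B. The SIRD model

Multiplying $S_k$ and $I_k$ by a positive constant, and dividing $c_k$ and the $k$th column of $B$ by it, does not change the output. This freedom is removed by assuming, as in the simulations of [1], that there is no initial immunity:
$$
S(0)=\mathbf 1-I(0).
$$
Let $\Pi_n\subset\mathbb R^{n^2+3n}$ be the convex set of all $\pi=(B,\gamma,c,I(0))$ with $B\ge0$, $\gamma>0$, $c\ge0$ and $0\le I_k(0)<1$. Write $y_\pi$ for the output with $u=0$. The following conditions are used.

- **(H1)** The matrix $B$ is irreducible and invertible, $c\ne0$ and $I(0)\ne0$.
- **(H2)** No two classes $k\neq j$ have both $\gamma_k=\gamma_j$ and $F_k\equiv F_j$.
- **(H3)** $B_{kk}>0$ for all $k$.

Condition (H1) allows $c$ to have only one nonzero entry. Condition (H2) holds whenever the pairs $(\gamma_k,(BI(0))_k)$ are distinct. In particular, it holds for every initial state when the removal rates are distinct.

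**Corollary 1.** *Let $\pi\in\Pi_n$ satisfy (H1) and (H2). Then $F_1,\dots,F_n$ are linearly independent. If $\pi'\in\Pi_{n'}$, $n'\le n$, and $y_{\pi'}=y_\pi$ on a nonempty open interval, then $n'=n$ and $\pi'$ is obtained from $\pi$ by a permutation of the classes.*

**Proof.** For $k,j\ge1$,
$$
K_{kj}=B_{kj}S_j(0)e^{-\gamma_jt},\qquad K_{0j}=c_jS_j(0)e^{-\gamma_jt},\qquad K_{k0}(0)=(BI(0))_k .
$$
By (H1), all classes are active. Suppose that $\sum_ja_jI_j=0$ for constants $a_j$. Since
$$
I_j=I_j(0)e^{-\gamma_jt}+S_j(0)\,e^{-\gamma_jt}*\phi_j,
$$
Theorem 1 gives $\sum_{j\in\beta}a_jS_j(0)e^{-\gamma_jt}\equiv0$ for each block $\beta$. By (H2), the rates within a block are distinct, so $a=0$. Thus the $I_j$ are linearly independent, and so are the $F_k$ because $B$ is invertible.

In particular, there are $n$ blocks, each with one class. By Theorem 2, $n'=n$ and $K'=K$ after a permutation. No column of $B$ is zero, so $\gamma'=\gamma$. Moreover, the matrices $B\operatorname{diag}(S(0))$, $c\operatorname{diag}(S(0))$ and $BI(0)$ are the same for $\pi$ and $\pi'$. The first is invertible. Together with the third, it determines the ratios $I_j(0)/(1-I_j(0))$. This determines $I(0)$, and then $B$ and $c$. $\square$

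**Remark 2.** The permutation is the identity if a strict ordering of the $\gamma_k$ is known. It is also the identity if both models satisfy the reciprocity relation $N_kB_{kj}=N_jB_{jk}$ with the same pairwise distinct sizes $N_k$. Indeed, if $B'_{kj}=B_{\tau(k)\tau(j)}$, reciprocity and irreducibility make $N_{\tau(k)}/N_k$ independent of $k$. This ratio must equal one, so $\tau(k)=k$.

### C. Lipschitz stability

An injective analytic map may have critical points, at which small errors in the data are amplified without bound. The next proposition shows that this does not happen here. For fixed $T>0$, the output on $[0,T]$ is defined and depends smoothly on $\pi$ in an open neighborhood of $\Pi_n$.

**Proposition 2.** *Let $\pi\in\Pi_n$ satisfy (H1)–(H3). If the derivative of $y_\pi$ in a direction $\delta\pi\in\mathbb R^{n^2+3n}$ vanishes on $[0,T]$, then $\delta\pi=0$.*

**Proof.** *Step 1: change of variables.* Let $v^0_k=\exp((B\Gamma^{-1}\mathbf 1)_k)/S_k(0)$ and $\Delta=\operatorname{diag}(v^0)$. Put
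$$
v=\Delta(S+I),\qquad s=\Delta S,\qquad W=B\Gamma^{-1}\Delta^{-1},\qquad f=c\,\Gamma^{-1}\Delta^{-1}.
$$
Since $S+I=\mathbf 1-\Gamma x$, the model becomes
$$
\dot v=\Gamma(s-v),\qquad s=e^{Wv},\qquad v(0)=v^0,\qquad y=f(v^0-v).
$$
The map $\pi\mapsto(W,\gamma,f,v^0)$ has a smooth inverse, given by $B=W\Delta\Gamma$, $c=f\Delta\Gamma$ and $S(0)=\Delta^{-1}e^{Wv^0}$. It is thus enough to show that the variations $\delta W,\delta\Gamma,\delta f,\delta v^0$ vanish.

Let $w$ be the variation of $v$, and let $\mathcal J(s)=\Gamma(\operatorname{diag}(s)W-\mathrm{Id})$. Then, for some constant $\kappa$,
$$
\dot w=\mathcal J(s)w+\Gamma\operatorname{diag}(s)\,\delta W\,v+\delta\Gamma\,(s-v),\qquad \delta f\,v+fw=\kappa.\tag{10}
$$
The first equation defines $w$ on $[0,\infty)$, and the second one holds there by analyticity.

The pair $(v,s)$ is obtained from $(x,\sigma)$ by an affine change of coordinates that rescales each $\sigma_k$. The matrix $\mathcal J(s^\infty)=(\Gamma\Delta)J(\Gamma\Delta)^{-1}$ is Hurwitz by Proposition 1. Hence the first equation in (10) has the form (4), and Lemma 1 applies in the coordinates $(v,s,w)$. In these coordinates, $X$ is given by $\dot v=\Gamma(s-v)$, $\dot s=\operatorname{diag}(s)W\dot v$ and that equation. The $F_k$ are linearly independent, so $\Lambda=\{0\}$ and $\mathbb T=(\mathbb C^*)^n$.

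*Step 2: $\delta W=0$ and $\delta f=0$.* At a zero of $X$ in $V$,
$$
v=s,\qquad(\mathrm{Id}-\operatorname{diag}(s)W)w=\operatorname{diag}(s)\,\delta W\,s,\qquad\delta f\,s+fw=\kappa .
$$
Define the row vector $g(s)=f(\mathrm{Id}-\operatorname{diag}(s)W)^{-1}\operatorname{diag}(s)$. By Lemma 1, the values of $s$ at these zeros lie in no proper algebraic subset of $(\mathbb C^*)^n$. Therefore $(\delta f+g(s)\,\delta W)s=\kappa$ is an identity of rational functions.

Put $L_j(g)=f_j+(gW)_j$ and $\delta L_j(g)=\delta f_j+(g\,\delta W)_j$. The definition of $g(s)$ gives $g_j=s_jL_j(g)$. For small $s>0$, the Neumann series and irreducibility give $g(s)>0$. There, $s\mapsto g(s)$ has the smooth left inverse $s_j=g_j/L_j(g)$, so its image contains an open subset of $\mathbb R^n$. Hence
$$
\sum_{j=1}^n\frac{g_j\,\delta L_j(g)}{L_j(g)}=\kappa\tag{11}
$$
holds as an identity in the independent variables $g_1,\dots,g_n$.

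Since $W$ is invertible, the $L_j$ are pairwise non-proportional polynomials of degree one. Clearing denominators shows that $L_j$ divides $g_j\,\delta L_j$. Moreover, $L_j$ is not a multiple of $g_j$. This follows from irreducibility if $n\ge2$, and from $f\ne0$ if $n=1$. So $\delta L_j=\mu_jL_j$ for constants $\mu_j$, and (11) becomes $\sum_j\mu_jg_j=\kappa$. Hence all $\mu_j$ and $\kappa$ vanish, which gives $\delta W=0$ and $\delta f=0$.

*Step 3: $\delta\Gamma=0$ and $\delta v^0=0$.* Let $E=\delta\Gamma\,\Gamma^{-1}$ and $z=\Gamma(s-v)$. Along every integral curve of $X$ in $V$,
$$
\dot z=\mathcal J(s)z,\qquad\dot w=Ez+\mathcal J(s)w,\qquad fw=0.\tag{12}
$$
An elementary fact is needed. Suppose that $\dot Y=\mathsf A(t)Y$, that $\mathsf A(t)\to\mathsf A_\infty$, and that $\mathsf CY\equiv0$ with $(\mathsf C,\mathsf A_\infty)$ observable. Then $Y\equiv0$. Otherwise, along some sequence $t_i\to\infty$, the functions $Y(t_i+\cdot)/|Y(t_i)|$ would converge to a nonzero solution of the limit system with zero output.

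Let $Z$ be the algebraic set of Lemma 3 in the Appendix, intersected with $(\mathbb C^*)^n$. Suppose that $E\ne0$. Apply Lemma 1 with $V_1=V\cap\{z=0\}$, which is a proper subset because $I(0)\ne0$. This gives a nonzero solution $(z,w)$ of (12) whose limit system is observable, a contradiction. Hence $E=0$.

If $w\not\equiv0$ along $\chi$, apply Lemma 1 with $V_1=V\cap\{w=0\}$. The same contradiction follows from the observability of $(f,\mathcal J(s))$ for $s\notin Z$. Thus $\delta v^0=w(0)=0$. $\square$

A compact set $\mathcal K\subset\Pi_n$ is called *admissible* if its points satisfy (H1)–(H3) and no two distinct points of $\mathcal K$ differ by a permutation of the classes. Remark 2 gives two ways to ensure the second requirement. The set $\mathcal K$ need not be small.

**Theorem 3.** *Let $\mathcal K$ be admissible and $T>0$. There exist $h,C>0$ with the following property. If a finite set $\mathcal T\subset[0,T]$ is within distance $h$ of every point of $[0,T]$, then*
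$$
|\pi-\pi'|\le C\max_{t\in\mathcal T}|y_\pi(t)-y_{\pi'}(t)|\qquad\text{for all }\pi,\pi'\in\mathcal K .
$$

**Proof.** A standard compactness argument is used (cf. [19]). Let $\|\cdot\|$ be the uniform norm on $[0,T]$. Suppose that $\|y_{\pi_i}-y_{\pi_i'}\|/|\pi_i-\pi_i'|\to0$ for some pairs in $\mathcal K$. Along a subsequence, $\pi_i$ and $\pi_i'$ converge, and $(\pi_i-\pi_i')/|\pi_i-\pi_i'|$ converges to a unit vector $\delta\pi$. By Corollary 1 and admissibility, the first two limits are the same point $\pi$. The derivative of $y_\pi$ in the direction $\delta\pi$ then vanishes, contrary to Proposition 2. Hence $|\pi-\pi'|\le C_0\|y_\pi-y_{\pi'}\|$ on $\mathcal K$ for some $C_0$.

Smooth dependence gives $\|\dot y_\pi-\dot y_{\pi'}\|\le L|\pi-\pi'|$ on $\mathcal K$. Therefore
$$
|\pi-\pi'|\le C_0\max_{\mathcal T}|y_\pi-y_{\pi'}|+C_0Lh\,|\pi-\pi'| .
$$
It suffices to take $h=1/(2C_0L)$ and $C=2C_0$. $\square$

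## V. Observer-based output feedback design

Let $\mathcal K$ be admissible, and suppose that vaccination becomes available at a time $T>0$. Consider a state feedback $\Theta:[0,1]^{2n}\times\mathcal K\to\mathbb R_+^n$ with the following property.

- **(H4)** The map $\Theta(S,I,\pi)$ is Lipschitz, and it vanishes when $|I|$ is below some fixed positive threshold.

The saturated law of [1] is of this type, if its thresholds are fixed and its gains are Lipschitz functions of $\pi$ that keep it non-negative. Indeed, (H3) bounds its denominators away from zero wherever it is switched on.

Let $(S^\star,I^\star)$ be the trajectory obtained with $u=0$ up to time $T$ and $u=\Theta(S^\star,I^\star,\pi)$ afterwards. This reference law uses the true parameters and the whole state.

The output feedback knows only $\mathcal K$, $\Theta$, the input that it applies, and samples $\tilde y_i$ with $|\tilde y_i-y(t_i)|\le\varepsilon$. The times $t_i$ have no finite accumulation point, and those in $[0,T]$ form a set $\mathcal T$ as in Theorem 3.

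At time $T$, and at each later sampling time, choose $\hat\pi\in\mathcal K$ that minimizes the largest misfit to the samples collected so far, under the input already applied. Let $(\hat S(t),\hat I(t))$ be the state at time $t$ of the model with the current $\hat\pi$ and that input. The control law is
$$
u=0\ \text{ on }[0,T],\qquad u=\Theta(\hat S,\hat I,\hat\pi)\ \text{ for }t>T.\tag{13}
$$
Between sampling times, $(\hat S,\hat I)$ solves a Lipschitz differential equation, so the closed loop is well defined.

**Theorem 4.** *Let $\mathcal K$ be admissible and let $\Theta$ satisfy (H4). There is a constant $C$, depending only on $\mathcal K$, $T$ and $\Theta$, such that for every $\pi\in\mathcal K$ and every $\varepsilon\ge0$, the solution of (1) under (13) satisfies*
$$
\sup_{t\ge0}\big(|S-S^\star|+|I-I^\star|\big)+\int_0^\infty|I-I^\star|\le C\varepsilon .
$$
*In particular, the peak of $\sum_kN_kI_k$ and the final number of deaths differ by $O(\varepsilon)$ from their values under the reference law.*

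**Proof.** All constants below are uniform over $\mathcal K$.

*Step 1: uniform decay.* Consider any $\pi\in\mathcal K$ and any non-negative input that vanishes on $[0,T]$. By irreducibility and compactness, $I(T)\ge2\delta\mathbf 1$ for some $\delta>0$. Since $\gamma_k\int_0^\infty I_k\le1$, there is a uniformly bounded time $T_1>T$ with $|I(T_1)|\le\delta$.

Let $r=\int_T^{T_1}I$. The inequality $\dot I_k\ge-\gamma_kI_k$ gives $\delta\le\gamma_kr_k\le1$. As $S$ is non-increasing, for $t\ge T_1$,
$$
(\operatorname{diag}(S(t))B-\Gamma)r\le I(T_1)-I(T)\le-\delta\mathbf 1\le-\mu r,
$$
where $\mu=\delta\min_{\mathcal K}\min_k\gamma_k$. The matrix on the left is Metzler and uniformly bounded for all $t\geq 0$. By comparison, its transition matrix $\Psi$ satisfies
$$
|\Psi(t,\tau)|\le Ce^{-\mu(t-\tau)},\qquad t\ge\tau\ge0.\tag{14}
$$
Thus $I$, $I^\star$ and $\hat I$ are all bounded by $Ce^{-\mu t}$. By (H4), both inputs vanish after a uniform time $T_2\geq T$.

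*Step 2: the interval $[0,T_2]$.* The true parameter fits all samples within $\varepsilon$, so every $\hat\pi$ does too. Theorem 3 gives $|\hat\pi-\pi|\le C\varepsilon$. The input is bounded, so Gronwall's lemma gives $|\hat S-S|+|\hat I-I|\le C\varepsilon$ on $[T,T_2]$. Hence $u=\Theta(S,I,\pi)+O(\varepsilon)$ there. Put $a=S-S^\star$ and $b=I-I^\star$. A second use of Gronwall's lemma gives $|a|+|b|\le C\varepsilon$ on $[0,T_2]$.

*Step 3: the interval $[T_2,\infty)$.* There,
$$
\begin{aligned}
\dot a&=-\operatorname{diag}(a)BI^\star-\operatorname{diag}(S)Bb,\\
\dot b&=(\operatorname{diag}(S)B-\Gamma)b+\operatorname{diag}(a)BI^\star .
\end{aligned}
$$
The second equation and (14) give
$$
|b(t)|+\int_{T_2}^t|b|\le C\varepsilon+C\int_{T_2}^te^{-\mu\tau}|a(\tau)|\,\mathrm d\tau .
$$
By the first equation, $|a(t)|$ satisfies a bound of the same form. Since $e^{-\mu\tau}$ is integrable, Gronwall's lemma gives $|a|\le C\varepsilon$ on $[T_2,\infty)$. The bounds on $b$ follow. $\square$

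## VI. Illustrative examples

### A. The role of condition (H2)

In the six-class calibration of [2, Table 1], the removal rates are distinct, so (H2) holds for every initial state. In the example of [1], only the second and third classes have the same removal rate, so it is enough that $(BI(0))_2\ne(BI(0))_3$.

The condition cannot be dropped. Suppose that all $\gamma_k$ are equal, all $I_k(0)$ are equal, and $B$ has constant row sums. Then all classes form one block, and the output depends on $B$ only through its row sum.

### B. Contact graphs

Fix $\lambda,\gamma>0$ and $\iota\in(0,1)$. For a simple graph without isolated vertices, let $B$ be $\lambda$ times its adjacency matrix, and take $\gamma_k=\gamma$, $I_k(0)=\iota$ and $c=\mathbf 1^T$. The balanced partitions are then the equitable partitions of the graph. The reduced kernel records exactly the cell sizes and the quotient matrix of the coarsest one. Two graphs share these data if and only if they are fractionally isomorphic [20]. By Theorem 2, two such graphs give the same death curve if and only if they are fractionally isomorphic.

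### C. Vaccination can hide the state

The period without vaccination cannot be replaced by a period with an arbitrary known input. Take model (1) with $c_1,c_2>0$, and a state $(S,I)$ with $I>0$, $0<S<\mathbf 1-I$ and $F_1,F_2>0$. Let $e_k$ be the coordinate vectors. For small $\delta>0$, consider the second state
$$
I'=I,\qquad S'=S+\delta\Big(\frac{e_1}{c_1F_1}-\frac{e_2}{c_2F_2}\Big).
$$
The two states give the same $y$, $\dot y$ and $\ddot y$. Moreover, $y^{(3)}=\psi(S,I)-\sum_kc_kS_kF_ku_k$ for a polynomial $\psi$.

Put $d_k=c_k(S_k'F_k'-S_kF_k)$ and $d_0=\psi(S',I')-\psi(S,I)$. Initially, $d_1>0>d_2$. Apply to both copies the input
$$
u_1=\max(d_0,0)/d_1,\qquad u_2=\min(d_0,0)/d_2,\qquad u_k=0\ \text{ for }k>2 .
$$
As long as these signs persist, the input is non-negative and the two third derivatives agree. The outputs therefore coincide on a time interval. So, even with known parameters, total deaths do not provide the observability for every input on which standard high-gain designs rely.

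## VII. Conclusion and perspectives

For the models (2), a death curve recorded before vaccination contains exactly the information in the reduced kernel. For the SIRD model without initial immunity and under (H1)–(H3), this gives the transmission matrix, the removal rates and the state, with Lipschitz stability on admissible sets. On such sets, state feedbacks satisfying (H4) can be implemented without age-resolved deaths and without prior knowledge of the contact matrix.

The constants in Theorems 3 and 4 come from compactness and may be very large, especially for many classes or a short record. No claim is made about accuracy on real data or about the cost of computing $\hat\pi$. Explicit bounds are the most useful next step. The proofs also rely on constant parameters and permanent immunity. With waning immunity the first integrals used in Lemma 1 are lost, and another argument is needed.

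## Appendix: Observability of the limit systems

**Lemma 3.** *Let $W\ge0$ be irreducible and invertible, with positive diagonal. Let $f\ge0$ be a nonzero row vector, let $E$ be a real diagonal matrix, and let $\mathcal J(s)=\Gamma(\operatorname{diag}(s)W-\mathrm{Id})$. There is a proper algebraic subset $Z\subset\mathbb C^n$ such that, for $s\notin Z$, the pair $(f,\mathcal J(s))$ is observable and, if $E\ne0$, so is the pair*
$$
\left(\begin{pmatrix}0&f\end{pmatrix},\ \begin{pmatrix}\mathcal J(s)&0\\E&\mathcal J(s)\end{pmatrix}\right).
$$

**Proof.** The equation $\mathcal J(s)r=\mu r$, with $r\ne0$, reads
$$
(1+\mu/\gamma_k)r_k=s_k(Wr)_k,\qquad k=1,\dots,n.\tag{15}
$$
Let $\mathcal Z=\{k:(Wr)_k=0\}$. Since $W$ is invertible, $\mathcal Z$ does not contain all indices. A solution $(s,\mu,[r])\in\mathbb C^n\times\mathbb C\times\mathbb P^{n-1}$ of (15) is called *bad* in each of the following cases:

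- $\mathcal Z\ne\emptyset$;
- $fr=0$;
- $E\ne0$ and the $n\times(n+1)$ matrix $(\mathcal J(s)-\mu\,\mathrm{Id},\ Er)$ has rank less than $n$.

Suppose that $s$ belongs to no bad solution. By the Hautus test, the first pair is observable. For the second pair, let $(r,r')$ be an eigenvector with $fr'=0$. If $r=0$, then $r'$ gives a bad solution. If $r\ne0$, then $r$ solves (15) and $Er$ lies in the range of the singular matrix $\mathcal J(s)-\mu\,\mathrm{Id}$, which again gives a bad solution. So the second pair is observable too.

It is thus enough to show that the constructible set of bad solutions has dimension at most $n-1$. The closure of its projection on the variable $s$ is then the required set $Z$.

*Case 1: $\mathcal Z$ is a fixed set with $p\ge1$ elements.* The pair $(\mu,[r])$ determines $s_k$ for $k\notin\mathcal Z$, which leaves $p$ free coordinates of $s$. The vector $r$ lies in the subspace $\mathcal L=\{r:(Wr)_k=0,\ k\in\mathcal Z\}$, of dimension $n-p$. By (15), either $\mu$ is one of the numbers $-\gamma_k$, or $r$ also lies in $\mathcal L'=\{r:r_k=0,\ k\in\mathcal Z\}$.

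The first alternative has dimension at most $p+(n-p-1)=n-1$. For the second, $\mathcal L$ and $\mathcal L'$ have the same dimension, and they differ because $W$ is irreducible. So this alternative has dimension at most $p+1+(n-p-2)=n-1$.

*Case 2: $\mathcal Z=\emptyset$.* By (15), $s$ is a regular function of $(\mu,[r])$. These solutions form an irreducible variety of dimension $n$, in which the bad ones form a closed subset. It suffices to find one solution that is not bad.

Take $\mu=0$ and $r>0$, so that $fr>0$ and $s_k=r_k/(Wr)_k$. This is enough if $E=0$. Otherwise, write
$$
\mathcal J(s)=\Gamma\operatorname{diag}(r)(\mathsf P-\mathrm{Id})\operatorname{diag}(r)^{-1},\qquad\mathsf P_{ki}=\frac{W_{ki}r_i}{(Wr)_k}.
$$
The matrix $\mathsf P$ is stochastic and irreducible. Let $\varpi$ be its stationary distribution. The left kernel of $\mathcal J(s)$ is spanned by the vector with entries $\varpi_k/(\gamma_kr_k)$. Hence $(\mathcal J(s),Er)$ has rank $n$ if
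$$
\sum_k\varpi_kE_{kk}/\gamma_k\ne0.\tag{16}
$$
Choose $j$ with $E_{jj}\ne0$. Let $\ell(k)$ be the length of a shortest chain $k=k_0,\dots,k_\ell=j$ with all $W_{k_ik_{i+1}}>0$, and take $r_k=\epsilon^{\ell(k)}$. As $\epsilon\to0$, the matrix $\mathsf P$ converges to a stochastic matrix that lowers $\ell$ by one at every state $k\ne j$. This limit keeps $j$ fixed, because $W_{jj}>0$. Its only stationary distribution is the unit mass at $j$, so $\varpi$ converges to that mass. Hence (16) holds for small $\epsilon>0$. $\square$
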